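# Minimax and adaptive estimation of distribution functions and their jumps under measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe a sample from $X=Y+Z$, where the error $Z$ has a known distribution and the distribution $F_Y$ of $Y$ is arbitrary. For ordinary-smooth errors of any order $\rho>0$, we construct an estimator of $F_Y(x)$ that has no tuning parameter. It satisfies a finite-sample oracle inequality at every $F_Y$ and yields a confidence interval valid for every $F_Y$. Under a standard condition on the derivatives of the error characteristic function, we determine the minimax rate under any prescribed bound on the latent mass near $x$. The estimator attains all these rates simultaneously, with no logarithmic or iterated logarithmic loss. We also determine the minimax rate for a jump of $F_Y$, for which adaptation is free if and only if $\rho\ge 5/2$. These results improve the rates of Mynbaev, Martins-Filho and Brown (2026) and remove their tail condition.

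**Keywords and phrases.** Deconvolution; distribution function; point mass; minimax rate; adaptation; confidence interval.

**MSC 2020**: Primary 62G05; secondary 62G15, 62G20.

## 1 Introduction

Measurement error makes even a single value of a distribution function difficult to estimate. Let $X_1,\dots,X_n$ be independent copies of $X=Y+Z$, where $Z$ is independent of $Y$ and has a known characteristic function $\Phi_Z$. Our targets are $F_Y(x)$, the interval probability $F_Y(x,y)=F_Y(y)-F_Y(x)$, and the jump $p_x=P(Y=x)$.

Mynbaev, Martins-Filho and Brown (2026), hereafter MMB, estimate these quantities without assuming that $Y$ has a density. Suppose that the mass within distance $u$ of $x$, apart from the jump, is $O(u^s)$, and that $|\Phi_Z(t)|\asymp|t|^{-\rho}$. Their Corollaries 1 and 2 bound the mean squared error (MSE) by a multiple of
$$n^{-2\bar s/(2\bar s+2\rho)},\qquad \bar s=ks/(k+s)<s,\tag{1}$$
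where $k$ depends on the kernel. For $F_Y(x)$ they also require a polynomial lower tail. Their bandwidths depend on $s$, and they leave minimax optimality, adaptation and confidence intervals open.

Optimal rates are known under smoothness conditions on a density. Following Fan (1991), Dattner, Goldenshluger and Juditsky (2011) treat $F_Y(x)$ over Sobolev balls. Dattner, Reiß and Trabs (2016) treat bounded densities that are locally Hölder. The adaptive procedures in both papers are analyzed in probability, and their bounds lose at least an iterated logarithm. For an atom added to a Sobolev density, Gugushvili, van Es and Spreij (2011) find the minimax rate when $\rho>1$, and Costa et al. (2017) study adaptation.

We work in the setting of MMB and obtain three main results.

1. A single estimator of $F_Y(x)$ is within an absolute constant of an oracle bound, for every $F_Y$, $x$ and $n$ (Theorem 1). Under the error assumption of MMB it improves (1) by a power of $n$, with no tail condition and no knowledge of $s$.
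2. Under Fan's derivative condition, this estimator is minimax up to constants for every bound on the local mass simultaneously (Theorem 2). For the bound $Lu^s$, the rate is governed by the exponent $\max\{2\rho-1,\rho-s\}$. We also obtain the exact logarithms on all boundaries.
3. We find the minimax rate for $p_x$ for every $\rho>0$ (Theorem 3). Adaptation is free when $\rho\ge5/2$. When $\rho<5/2$, its exact cost is the replacement of $n$ by $n/\log n$ (Theorem 4).

For $\rho>1$ our MSE exponent $2s/(2s+2\rho-1)$ has the form familiar from the papers above. The contribution lies in the treatment of arbitrary distributions and mass bounds, in the regimes that appear when $\rho\le1$, and in adaptation. For $s>1$ the condition of MMB describes a distribution with little mass near $x$. Our results therefore do not replace those for positive densities with higher-order smoothness.

Pointwise adaptation usually costs a logarithm (Lepski, 1990; Brown and Low, 1996). It is known that this cost disappears for a directly observed monotone function (Kang and Low, 2002; Cator, 2011; Cai, Low and Xia, 2013). From that work we take the idea of enclosing the target between two estimators with biases of opposite signs. In deconvolution there is an additional difficulty: the variance depends on the unknown $F_Y$, and it need not grow geometrically as the bandwidth is halved.

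Section 2 motivates the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A.

**Notation.** We write $\mathcal Ff(t)=\int e^{ity}f(y)\,dy$, $f_h=h^{-1}f(\cdot/h)$ and $h_j=2^{-j}$. Convolution is denoted by $\star$, and $Q_Z(u)=\sup_wP(w\le Z\le w+u)$ is the concentration function of $Z$. For the given point $x$, let $P_ng=n^{-1}\sum_i g(X_i-x)$ and $P_Xg=Eg(X-x)$. Unless stated otherwise, $c,C>0$ depend only on $F_Z$ and on fixed auxiliary functions.

A *modulus* $\omega$ is any distribution function on $[0,\infty)$. It defines the classes
$$\mathcal C_x(\omega)=\{F_Y:\ P(|Y-x|\le u)\le\omega(u)\text{ for all }u\ge0\},$$
$$\mathcal J_x(\omega)=\{F_Y:\ P(0<|Y-x|\le u)\le\omega(u)\text{ for all }u\ge0\}.$$
The local conditions behind (1) correspond to $\omega_s(u)=\min\{1,Lu^s\}$. In statements about $\omega_s$, constants may also depend on $s$ and $L$.

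## 2 Motivation for the estimators

Except in Section 3.4, we maintain the ordinary-smooth assumption of MMB.

**Assumption 1.** For some $\rho>0$, $|\Phi_Z(t)|\asymp(1+|t|)^{-\rho}$ on $\mathbb R$.

For sharp rates we add the derivative condition of Fan (1991). The Laplace, Gamma and symmetrized Gamma distributions satisfy both assumptions.

**Assumption 2.** $\Phi_Z$ is twice continuously differentiable, and $|\Phi_Z^{(l)}(t)|\le C(1+|t|)^{-\rho-l}$ for $l=1,2$.

Esseen's inequality (Petrov, 1995) states that $Q_Z(u)\le Cu\int_{|t|\le1/u}|\Phi_Z(t)|\,dt$. Under Assumption 1 it gives, for $u\le1$,
$$Q_Z(u)\le Cu^{\rho\wedge1}\quad(\rho\ne1),\qquad Q_Z(u)\le Cu\log(e/u)\quad(\rho=1).\tag{2}$$

For a real Schwartz function $\phi$, define
$$T\phi(z)=\frac1{2\pi}\int e^{itz}\,\frac{\mathcal F\phi(-t)}{\Phi_Z(t)}\,dt .$$
Then $T\phi$ is real and $E\,T\phi(y+Z)=\phi(y)$, so $P_nT\phi$ is unbiased for $E\phi(Y-x)$. Fix a smooth nonincreasing function $\Psi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Part (a) of the next lemma extends $T$ to $\Psi$, which removes the need for tail conditions.

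**Lemma 1.** *Suppose Assumption 1 holds. Let $\phi$ be a real Schwartz function, $h\in(0,1]$ and $K=T[\phi(\cdot/h)]$.*

*(a) There is a bounded function $T\Psi$ such that $E\,T\Psi(y+Z)=\Psi(y)$ for all $y$.*

*(b) $\|K\|_\infty\le Ch^{-\rho}$ and $P_XK^2\le Ch^{-2\rho}Q_X(h)\le Ch^{-2\rho}Q_Z(h)$.*

*(c) If Assumption 2 also holds, then $|K(z)|\le Ch^{-\rho}(1+|z|/h)^{-1}$.*

For $j\ge0$ let
$$\Psi_j^+(y)=\Psi(y/h_j),\qquad\Psi_j^-(y)=\Psi(1+y/h_j),\qquad K_j^\pm=T\Psi+T(\Psi_j^\pm-\Psi).$$
Since $\Psi_j^-\le\mathbf 1_{(-\infty,0]}\le\Psi_j^+$, every $F_Y$ satisfies
$$P_XK_j^-\le F_Y(x)\le P_XK_j^+,\qquad d_j:=P_X(K_j^+-K_j^-)\le P(|Y-x|\le h_j).\tag{3}$$
Thus the bias of $P_nK_j^\pm$ is bounded by $d_j$, and $d_j$ itself has an unbiased estimator. We can therefore minimize an estimate of the risk directly.

## 3 Adaptive deconvolution estimators

### 3.1 Estimation of $F_Y(x)$

To control the noise at all bandwidths $h_0,\dots,h_j$ together, define
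$$B_j=\sum_{\pm}\Big(|K_0^\pm|+\sum_{i=1}^j|K_i^\pm-K_{i-1}^\pm|\Big),\qquad b_j=\max\{\|B_j\|_\infty,\,h_j^{-\rho}\},$$
$$\sigma_j=\sqrt{P_XB_j^2/n}+b_j/n,\qquad\hat\sigma_j=\sqrt{P_nB_j^2/n}+b_j/n,\qquad\hat d_j=|P_n(K_j^+-K_j^-)|.$$
Let $\hat\jmath$ be the smallest minimizer of $\hat d_j+\hat\sigma_j$ over $j\ge0$, and let $\hat r_n(x)$ be the minimum. The estimator and the oracle bound are
$$\tilde F_Y(x)=\tfrac12P_n\big(K_{\hat\jmath}^++K_{\hat\jmath}^-\big),\qquad r_n(x)=\min_{j\ge0}(d_j+\sigma_j).$$

**Theorem 1.** *Suppose Assumption 1 holds. There is an absolute constant $C_0$ such that, for every $F_Y$, $x\in\mathbb R$, $n\ge1$ and $\alpha\in(0,1)$,*
$$\operatorname{MSE}(\tilde F_Y(x))+E\,\hat r_n(x)^2\le C_0\,r_n(x)^2,$$
$$P\big(|\tilde F_Y(x)-F_Y(x)|\le C_0\alpha^{-1}\hat r_n(x)\big)\ge1-\alpha .$$

Each increment $K_i^\pm-K_{i-1}^\pm$ equals $T[\phi^\pm(\cdot/h_i)]$ for fixed functions $\phi^\pm\in C_c^\infty$. Lemma 1 therefore gives
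$$b_j\le Ch_j^{-\rho},\qquad(P_XB_j^2)^{1/2}\le C+C\sum_{i\le j}h_i^{-\rho}Q_X(h_i)^{1/2}.\tag{4}$$
This already improves (1), because $s>\bar s$ and $\max\{\rho,2\rho-1\}<2\rho$.

**Corollary 1.** *Under Assumption 1, for all $s,L>0$ and $n\ge3$,*
$$\sup_{\mathcal C_x(\omega_s)}\operatorname{MSE}(\tilde F_Y(x))\le Cn^{-2s/(2s+\max\{\rho,\,2\rho-1\})},\tag{5}$$
*with $n$ replaced by $n/\log n$ on the right when $\rho=1$.*

We now turn to the exact rate. Put $a(u)=Q_Z(u\wedge1)/(u\wedge1)$. For a modulus $\omega$, let $R$ have distribution function $\omega$, and define
$$A(u)=E\,a(u\vee R),\qquad S_j=\sum_{i=0}^jh_i^{1-2\rho}A(h_i),\qquad\mathcal R_n(\omega)=\inf_{j\ge0}\Big\{\omega(h_j)+\sqrt{S_j/n}\Big\}.$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. There is $u_0\in(0,1)$, depending only on $F_Z$, such that for every $\omega_0>0$, every modulus with $\omega(u_0)\ge\omega_0$, every $x$ and every $n\ge1$,*
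$$c\,\mathcal R_n(\omega)^2\le\inf_{\hat F}\sup_{\mathcal C_x(\omega)}E\big(\hat F-F_Y(x)\big)^2\le\sup_{\mathcal C_x(\omega)}\operatorname{MSE}(\tilde F_Y(x))\le C\,\mathcal R_n(\omega)^2 .$$
*The infimum is over all estimators. The constant $C$ does not depend on $\omega$, and $c$ depends on it only through $\omega_0$.*

No continuity or doubling condition is placed on $\omega$, which may also vary with $n$. For power moduli the rate is explicit.

**Corollary 2.** *Suppose Assumptions 1 and 2 hold. Let $\nu=\max\{2\rho-1,\rho-s\}$ and $\ell=\mathbf 1\{s+\rho=1\}$. The minimax MSE over $\mathcal C_x(\omega_s)$ has exact order*
$$\begin{cases}\big((\log n)^\ell/n\big)^{2s/(2s+\nu)},&\nu>0,\\[2pt](\log n)^{1+\ell}/n,&\nu=0,\\[2pt]1/n,&\nu<0,\end{cases}$$
*and $\tilde F_Y(x)$ attains it for all $s,L>0$.*

In particular, the parametric rate holds exactly when $\rho<\min\{s,1/2\}$. At $s=\rho=1/2$ the rate is $(\log n)^2/n$.

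**Remark 1 (Sobolev classes).** Consider densities in a Sobolev ball of order $s-1/2$, with $s+\rho<1$. This is the singular zone of Dattner, Goldenshluger and Juditsky (2011), where they leave optimality open. The Esseen and Cauchy–Schwarz inequalities give $Q_Y(u)\le Cu^s$ and $Q_X(u)\le Cu^{s+\rho}$. Apply Theorem 1 and (4) with $h_j\asymp n^{-1/(s+\rho)}$. Under Assumption 1 alone, the MSE is then $O(1/n)$ if $s>\rho$, $O((\log n)^2/n)$ if $s=\rho$, and $O(n^{-2s/(s+\rho)})$ if $s<\rho$. For $\rho<1/2$ these rates are polynomially faster than those in their Table 1, which are therefore not minimax.

### 3.2 Estimation of $F_Y(x,y)$

Since $\tilde F_Y$ involves no truncation, we estimate interval probabilities by $\tilde F_Y(x,y)=\tilde F_Y(y)-\tilde F_Y(x)$. Each endpoint then receives its own bandwidth. The next result follows from Theorems 1 and 2 by the triangle inequality and a union bound.

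**Corollary 3.** *Under Assumption 1, the interval $\tilde F_Y(x,y)\pm2C_0\alpha^{-1}\{\hat r_n(x)+\hat r_n(y)\}$ covers $F_Y(x,y)$ with probability at least $1-\alpha$, for every $F_Y$ and $n$. Under the conditions of Theorem 2, if $F_Y\in\mathcal C_x(\omega)\cap\mathcal C_y(\omega')$, then*
$$\operatorname{MSE}(\tilde F_Y(x,y))\le C\{\mathcal R_n(\omega)^2+\mathcal R_n(\omega')^2\}.$$

### 3.3 Estimation of a jump $p_x$

Fix an even smooth function $W$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Define
$$\hat p_j=P_nT[W(\cdot/h_j)],\qquad v_j^2=h_j^{-2\rho}Q_Z(h_j),\qquad\mathcal R_n^\circ(\omega)=\inf_{j\ge0}\{\omega(h_j)+v_j/\sqrt n\}.$$
Under Assumptions 1 and 2, $Z$ has a density $f_Z$. The lower bounds use one more condition. It holds automatically when $\rho>1$, and it holds for all Gamma and symmetrized Gamma errors.

**Assumption 3.** One of the following holds: (i) $f_Z$ is bounded; (ii) $f_Z(z)\ge c\,a(|z|)$ for all small $z\ne0$; (iii) $Z\ge0$ and $f_Z(z)\ge c\,a(z)$ for all small $z>0$.

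**Theorem 3.** *Suppose Assumptions 1–3 hold and $\omega(u_0)\ge\omega_0>0$. Then, with constants as in Theorem 2,*
$$\inf_{\hat p}\sup_{\mathcal J_x(\omega)}E(\hat p-p_x)^2\asymp\mathcal R_n^\circ(\omega)^2 .$$
*The upper bound is attained by some $\hat p_j$ and needs only Assumption 1. For $\omega=\omega_s$ and $\rho\ne1$, the rate is $n^{-2s/(2s+\max\{\rho,\,2\rho-1\})}$. For $\rho=1$ it lies between $n^{-2s/(2s+1)}$ and $(n/\log n)^{-2s/(2s+1)}$.*

A continuous function below $\mathbf 1_{\{0\}}$ is nonpositive, so there is no useful analogue of (3) for a jump. We measure the mass near the atom by local second moments instead. For $\rho\ge5/2$, let $V(y)=y^2W(y)$ and $\tau_j=h_j^{1/2-\rho}/\sqrt n$, and let $N$ be the largest $j$ with $\tau_j\le1$. Define
$$\hat\theta_j=\frac{P_nT[V(\cdot/h_j)]}{\tau_j},\qquad\tilde\jmath\in\operatorname*{arg\,max}_{0\le j\le N}\ \sum_{i=0}^{j-1}(\hat\theta_i-\Lambda),\qquad\tilde p_x=\hat p_{\tilde\jmath}.$$
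The index $\tilde\jmath$ is where the decreasing isotonic regression of the $\hat\theta_i$ crosses the level $\Lambda$.

For general $\rho$ we use a minimum of upper confidence bounds, a device familiar from the estimation of null proportions (Meinshausen and Rice, 2006). Let $\bar\tau_j=v_j\sqrt{(\log n)/n}$, and let $\check p_x$ be the projection of $\min\{\hat p_j+\Lambda\bar\tau_j:\bar\tau_j\le1\}$ onto $[0,1]$. In both estimators $\Lambda$ is a sufficiently large constant depending only on $F_Z$ and $W$.

**Theorem 4.** *Suppose Assumption 1 holds.*

*(a) If $\rho\ge5/2$, then $\sup_{\mathcal J_x(\omega)}\operatorname{MSE}(\tilde p_x)\le C\,\mathcal R_n^\circ(\omega)^2$ for every modulus $\omega$ and every $n\ge1$.*

*(b) Under Assumption 2, $\sup_{\mathcal J_x(\omega)}\operatorname{MSE}(\check p_x)\le C\,\mathcal R^\circ_{n/\log n}(\omega)^2$ for every modulus $\omega$ and every $n\ge3$.*

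*(c) Suppose Assumptions 2 and 3 hold and $\rho<5/2$. Let $0<s<s'$ and $\eta>0$. If a sequence of estimators $\hat p$ satisfies*
$$\sup_{\mathcal J_x(\omega_{s'})}\operatorname{MSE}(\hat p)\le n^{-\eta}\,\mathcal R_n^\circ(\omega_s)^2\quad\text{for all large }n,$$
*then, for some $c,c'>0$ and all large $n$,*
$$\sup_{\mathcal J_x(\omega_s)}\operatorname{MSE}(\hat p)\ge c\,\mathcal R^\circ_{n/\log n}(\omega_s)^2\ge c'(\log n)^{s/(s+\rho)}\,\mathcal R_n^\circ(\omega_s)^2 .$$

By Theorem 3, any estimator that is minimax on $\mathcal J_x(\omega_{s'})$ up to logarithms meets the hypothesis of (c) for some $\eta>0$. Hence adaptation without loss is possible exactly when $\rho\ge5/2$. The threshold comes from positivity: mass spread out from an atom can keep its total and its mean, but not its second moment.

### 3.4 Super-smooth errors

For super-smooth errors MMB obtain the rate $(\log n)^{-2\bar s/\rho}$. A fixed bandwidth suffices in this case, and arguments in the style of Fan (1991) give the sharp exponent. We record it for completeness.

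**Theorem 5.** *Suppose $|\Phi_Z(t)|\asymp\exp(-\tau|t|^\rho)$ on $\mathbb R$, where $\tau,\rho>0$. There are estimators of $F_Y(x)$ and $p_x$, not depending on $s$ or $L$, whose MSE is $O((\log n)^{-2s/\rho})$ uniformly over $\mathcal C_x(\omega_s)$ and $\mathcal J_x(\omega_s)$, respectively. If $E|Z|^\eta<\infty$ for some $\eta>0$, this is the minimax rate in both problems.*

## 4 Conclusion

Under the local conditions of MMB we have found the minimax rates for $F_Y(x)$ and $p_x$ and the cost of adaptation for each. For ordinary-smooth errors we have also given confidence intervals for $F_Y(x)$ and $F_Y(x,y)$ that are valid for all latent distributions.

Several questions remain. The ordinary-smooth lower bounds use Assumption 2, and under Assumption 1 alone we claim only upper bounds. We prove no lower bound for interval probabilities. The constants $C_0$ and $\Lambda$ have not been optimized, and practical use would require calibrating them numerically.

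## Appendix A. Mathematical proofs

By translation we take $x=0$. Throughout, $\chi$ is an even Schwartz function such that $\mathcal F\chi\ge0$, $\mathcal F\chi=1$ on $[-1,1]$, and $\mathcal F\chi=0$ outside $[-2,2]$.

### A.1 Proofs for Section 2

**Lemma 1:** *Proof.* (a) Wiener's lemma (Katznelson, 2004, Chapter VIII) states that if $f\in L^1$ and $\mathcal Ff$ has no zero on a compact set, then $1/\mathcal Ff$ agrees on that set with $\mathcal Fg$ for some $g\in L^1$. Apply it on $[-2,2]$ to $f=\varphi\star F_Z$, where $\varphi$ is the standard normal density. This gives $\mathcal F\chi/\Phi_Z=\mathcal F(\chi\star\varphi\star g)$, so $T\chi\in L^1$.

The function $\Psi-\Psi\star\chi$ is Schwartz, because it vanishes at $\pm\infty$ and has a Schwartz derivative. Set $T\Psi=\Psi\star T\chi+T(\Psi-\Psi\star\chi)$. This function is bounded, and Fubini's theorem gives the required identity.

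(b) Since $1+|t|\le(1+h|t|)/h$, for every $m$ we have
$$|\mathcal FK(t)|\le C_mh^{1-\rho}(1+h|t|)^{-m}.\tag{6}$$
This bounds $\|K\|_\infty$. It also shows that $K_1=K-h^2K''$ satisfies $\|K_1\|_2^2\le Ch^{1-2\rho}$. Now $K=K_1\star g_h$, where $g(z)=e^{-|z|}/2$, so $K^2\le K_1^2\star g_h$ by Jensen's inequality. Hence
$$P_XK^2\le\|K_1\|_2^2\,\|g_h\star F_X\|_\infty\le Ch^{-2\rho}Q_X(h).$$
Finally, $Q_X\le Q_Z$ by independence.

(c) We have $|(1/\Phi_Z)'(t)|\le C(1+|t|)^{\rho-1}$. Differentiating $\mathcal FK(t)=h\mathcal F\phi(ht)/\Phi_Z(-t)$ then gives $\int|(\mathcal FK)'|\le Ch^{1-\rho}$. Thus $|zK(z)|\le Ch^{1-\rho}$, and we combine this with (b). $\square$

### A.2 Proofs for Section 3.1

**Theorem 1:** *Proof.* All constants in this proof are absolute. Write $r=r_n(0)$, $\hat r=\hat r_n(0)$ and $\xi_j=\max_{i\le j,\,\pm}|(P_n-P_X)K_i^\pm|$.

*Step 1: deviation bounds.* We show that
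$$\|\xi_j\|_8+\|\hat\sigma_j\|_8\le C\sigma_j,\qquad P(\hat\sigma_j\le\sigma_j/\lambda)\le e^{-c\lambda^2}\quad(\lambda\ge4).\tag{7}$$
Rosenthal's inequality for nonnegative variables gives
$$E(nP_nB_j^2)^4\le C\{(nP_XB_j^2)^4+b_j^6\,nP_XB_j^2\}\le C(nP_XB_j^2+b_j^2)^4 .$$
This bounds $\|\hat\sigma_j\|_8$.

Next, split $K_0^\pm$ and each increment into positive and negative parts. This writes $(K_i^\pm)_{i\le j}$ as a difference of two sequences of the form $0\le f_0\le\dots\le f_j\le B_j$. For such a sequence,
$$P_n(f_l-f_i)^2\le P_nf_l^2-P_nf_i^2\qquad(i\le l).$$
It is therefore covered by $1+\epsilon^{-2}$ balls in $L^2(P_n)$ of radius $\epsilon(P_nB_j^2)^{1/2}$. Symmetrization and the entropy bound for sub-Gaussian processes (van der Vaart and Wellner, 1996, Lemma 2.3.1 and Corollary 2.2.5) give $\|\xi_j\|_8\le C\|(P_nB_j^2/n)^{1/2}\|_8\le C\sigma_j$.

If $\hat\sigma_j\le\sigma_j/\lambda$, then $b_j/n\le\sigma_j/\lambda$, and so $(P_XB_j^2/n)^{1/2}\ge3\sigma_j/4$. It follows that $nP_XB_j^2/b_j^2\ge9\lambda^2/16$ and $P_nB_j^2\le P_XB_j^2/9$. By Bernstein's inequality the latter event has probability at most $\exp(-cnP_XB_j^2/b_j^2)$. This proves (7).

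*Step 2: the risk.* Evaluate the criterion at an index attaining $r$. Since $|\hat d_j-d_j|\le2\xi_j$, (7) gives $\|\hat r\|_8\le Cr$. By (3),
$$|\tilde F_Y(0)-F_Y(0)|\le\hat r/2+\xi_{\hat\jmath}.$$
The sequences $\sigma_j$ and $\hat\sigma_j$ are nondecreasing and tend to infinity. For $\lambda\ge4$, let $J$ be the largest index with $\sigma_J\le\lambda^2r$. By (7), with probability at least $1-C\lambda^{-8}$,
$$\hat r\le\lambda r,\qquad\hat\sigma_{J+1}>\sigma_{J+1}/\lambda>\lambda r,\qquad\xi_J\le\lambda^3r .$$
The first two conditions force $\hat\jmath\le J$. Therefore
$$P\big(|\tilde F_Y(0)-F_Y(0)|>2\lambda^3r\big)\le C\lambda^{-8}.\tag{8}$$
Integrating this tail bound gives $\operatorname{MSE}\le Cr^2$.

*Step 3: coverage.* Let $J'$ be the largest index with $\sigma_{J'}\le r/\lambda$. If there is none, put $J'=-1$ and $\xi_{-1}=0$. With probability at least $1-C\lambda^{-8}$, we have $\xi_{J'}\le r/8$ and $\hat\sigma_{J'+1}>r/\lambda^2$.

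On this event, $\hat d_j\ge r-\sigma_j-2\xi_{J'}\ge r/2$ for $j\le J'$, and $\hat\sigma_j>r/\lambda^2$ for $j>J'$. Thus $\hat r\ge r/\lambda^2$. Together with (8), this gives
$$P\big(|\tilde F_Y(0)-F_Y(0)|>2\lambda^5\hat r\big)\le C\lambda^{-8}.$$
Take $2\lambda^5=C_0/\alpha$ with $C_0$ large. $\square$

**Corollary 1:** *Proof.* Let $\bar\nu=\max\{\rho,2\rho-1\}$. For $\rho\ne1$, (2) and (4) give $P_XB_j^2+b_j\le Ch_j^{-\bar\nu}$. Also $d_j\le Lh_j^s$. Apply Theorem 1 and take $h_j\asymp n^{-1/(2s+\bar\nu)}$. For $\rho=1$ the first bound acquires a factor $j+1$, and we take $h_j\asymp(n/\log n)^{-1/(2s+1)}$. $\square$

The proof of Theorem 2 uses two lemmas, both under Assumptions 1 and 2. Let $H_0=\mathcal F\chi$ and $H_i(t)=\mathcal F\chi(h_it)-\mathcal F\chi(2h_it)$ for $i\ge1$. Then $\sum_iH_i=1$, and $1+|t|\asymp1/h_i$ on the support of $H_i$.

**Lemma A.1.** *Let $\mu$ be a finite signed measure with smooth Fourier transform. Suppose $|(\mathcal F\mu)^{(l)}|\le\beta_ih_i^l$ on the support of $H_i$ for $l=0,1,2$, where $(\beta_i)$ is bounded. Then $\mu\star F_Z$ has density $\sum_ig_i$, where $\mathcal Fg_i=H_i\Phi_Z\mathcal F\mu$ and*
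$$|g_i(z)|\le C\beta_ih_i^{\rho-1}(1+|z|/h_i)^{-2}.$$

*Proof.* Leibniz's rule gives $\int|(\mathcal Fg_i)^{(l)}|\le C\beta_ih_i^{\rho+l-1}$ for $l=0,2$, which yields the bound. Hence $\sum_i\|g_i\|_1<\infty$, and the sum has Fourier transform $\Phi_Z\mathcal F\mu$. $\square$

Since $Q_Z$ is monotone and subadditive, $u\,a(u)$ is nondecreasing and $a(v)\le2a(u)$ for $u\le v$. In particular, $a(u)\asymp a(2u)$ and $a\ge c$. We use these facts without further comment.

**Lemma A.2.** *Let $\kappa=(\rho\wedge1)/2$.*

*(a) For $u,\lambda\in(0,1]$, $Q_Z(u)\ge cu^\rho$ and $Q_Z(\lambda u)\le C\lambda^\kappa Q_Z(u)$.*

*(b) For $u>0$ and $y\in\mathbb R$, $P(|y+Z|\le u)\le Cu\,a(u\vee|y|)$.*

*(c) $v_{j+1}\le2^\rho v_j$, and $v_i\le C2^{-c(j-i)}v_j$ for $i\le j$.*

*(d) There is $u_0\in(0,1/2]$ such that, for each $r\in(0,u_0]$, some probability density $\pi^r$ vanishes on $[-r,r]$ and satisfies $(\pi^r\star F_Z)(z)\ge c\,a(r)(1+|z|/r)^{-2}$ for all $z$.*

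*Proof.* Lemma A.1 with $\mu=\delta_0$ gives $f_Z=\sum_ig_i$. The partial sum $\sum_{i\le j}g_i=\chi_{h_j}\star F_Z$ is bounded by $Ca(h_j)$.

(a) It suffices to take $u=h_j$. We have $\|g_j\|_2^2\ge cu^{2\rho-1}$ by Plancherel's identity. We also have $\|g_j\|_1\le Cu^\rho$ and $\|g_j\|_\infty\le Ca(u)$. The first claim follows from $\|g_j\|_2^2\le\|g_j\|_1\|g_j\|_\infty$. For the second,
$$Q_Z(\lambda u)\le C\lambda u\,a(u)+C\sum_{i>j}h_i^{\rho-1}\min\{\lambda u,h_i\}\le C\lambda Q_Z(u)+C\lambda^\kappa u^\rho ,$$
and we apply the first claim.

(b) For $z\ne0$, let $j\ge0$ be the least index with $h_j\le|z|$. By (a),
$$f_Z(z)\le Ca(h_j)+Ch_j^{-2}\sum_{i>j}h_i^{\rho+1}\le Ca(|z|).$$
This proves the claim when $|y|\ge2u$. Otherwise, bound the probability by $Q_Z(2u)$.

(c) The first bound is immediate. For $\rho\ge1$, subadditivity gives $v_i^2\le2^{-(2\rho-1)(j-i)}v_j^2$. For $\rho<1$, (a) and (2) give $v_j^2\asymp h_j^{-\rho}$.

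(d) By (a), we can choose $u_0$ so that $Q_Z(2r)\le Q_Z(r/u_0)/2$ for all $r\le u_0$. Take an interval $U$ of length $r/u_0$ with $P(Z\in U)=Q_Z(r/u_0)$, and a point $z_0\in U$. Let $\pi^r(y)$ be proportional to $(1+|y+z_0|/r)^{-2}\mathbf 1\{|y|>r\}$. The normalizing integral is at most $2r$.

For each $z$, the event $\{Z\in U,\ |z-Z|>r\}$ has probability at least $Q_Z(r/u_0)-Q_Z(2r)\ge Q_Z(r)/2$. On this event, $\pi^r(z-Z)\ge(2r)^{-1}(1+u_0^{-1}+|z|/r)^{-2}$. Take expectations. $\square$

We record two further facts. First, for $i\in\mathbb Z$ let $e_i(z)=h_i^{-1/2}(1+|z|/h_i)^{-1}$. Direct integration gives $\int e_ie_j\le C(1+|i-j|)2^{-|i-j|/2}$, and hence
$$\Big\|\sum_ic_ie_i\Big\|_2^2\le C\sum_ic_i^2.\tag{9}$$

Second, consider two latent distributions whose targets differ by $\epsilon$. Let $f_0,f_1$ be the corresponding densities of $X$, and let $D=\int(f_1-f_0)^2/f_0$. The likelihood ratio of the sample has second moment $(1+D)^n$ under $f_0$. By the triangle and Cauchy–Schwarz inequalities, every estimator satisfies
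$$\operatorname{MSE}_1^{1/2}+e^{nD/2}\operatorname{MSE}_0^{1/2}\ge\epsilon.\tag{10}$$
This is the constrained risk inequality of Brown and Low (1996).

**Theorem 2:** *Proof.*

*Step 1: the variance.* Let $F_Y\in\mathcal C_0(\omega)$. We can couple $Y$ and $R$ so that $|Y|\ge R$. Lemma A.2(b) then gives $P(|X|\le u)\le CuA(u)$. We claim that $P_XB_j^2\le CS_j$.

If $\rho<1$, summing the bounds of Lemma 1(c) gives $B_j(z)\le C+C(h_j\vee|z|)^{-\rho}$. Thus
$$B_j(z)^2\le C+C\sum_{i\le j}h_i^{-2\rho}\mathbf 1\{|z|\le h_i\},$$
and the claim follows. If $\rho\ge1$, then for $1\le i\le j$,
$$P_X(K_i^\pm-K_{i-1}^\pm)^2\le Ch_i^{-2\rho}\sum_{l\ge0}4^{-l}P(|X|\le2^lh_i)\le Ch_i^{1-2\rho}A(h_j),$$
and the claim follows from Minkowski's inequality.

*Step 2: the upper bound.* Lemma A.2(a) gives $S_j\ge c\,\omega(h_j)h_j^{-\rho}$. Also $S_j\le S_{j+1}\le CS_j$ and $S_0=Q_Z(1)$. Therefore,
$$\omega(h_j)^2\ge S_j/n\quad\text{implies}\quad h_j^{-\rho}/n\le C\sqrt{S_j/n}\le C.\tag{11}$$
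In particular, there is a least index $j^*$ with $\omega(h_{j^*})^2<S_{j^*}/n$. By monotonicity, $\mathcal R_n(\omega)^2\asymp S_{j^*}/n$.

We also have $b_{j^*}/n\le C\sqrt{S_{j^*}/n}$. This is trivial if $j^*=0$, and otherwise it follows from (11) at $j^*-1$. Hence $r_n(0)\le C\mathcal R_n(\omega)$, and Theorem 1 gives the upper bound.

For the lower bound, it suffices to show that for every $J\ge0$ the minimax risk is at least
$$c\min\{\omega(h_J)^2,\ S_J/n\}.\tag{12}$$
Indeed, we can then take $J=(j^*-1)\vee0$, using $\omega(1)\ge\omega_0$ when $j^*=0$.

*Step 3: a background distribution.* Let $I$ be the largest $i\in\{0,\dots,J\}$ with $h_i\ge R$, and put $I=0$ if $R>1$. Then $a(h_j\vee R)\asymp a(h_{j\wedge I})$ for $j\le J$. Define
$$w_j=E[a(h_I)\mathbf 1\{I\le j\}],\qquad S'=\sum_{j\le J}h_j^{1-2\rho}w_j .$$
Since $h_j^{1-2\rho}a(h_j)=v_j^2$, and $\sum_{j<I}v_j^2\le Cv_I^2$ by Lemma A.2(c), we have $S_J\le CS'$.

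Define two probability measures by their conditional laws given $R$:

- $\mu_1$ has density $\pi^{h_I}$ if $h_I\le u_0$, and is the point mass at $R$ otherwise.
- $\mu_2$ has density $\pi^{u_0}$ if $R\le u_0$, and is the point mass at $R$ otherwise.

In both cases $|Y|\ge R$, so both measures belong to $\mathcal C_0(\omega)$. By Lemma A.2(d),
$$(\mu_2\star f_Z)(z)\ge c\,\omega_0(1+|z|)^{-2}.\tag{13}$$
Split $w_j$ according to whether $h_I\le u_0$. Apply Lemma A.2(d) to the first part, and (13) to the second, on which $a(h_I)\le C$. This gives, for every $j\le J$,
$$f_*(z):=((\mu_1+\mu_2)\star f_Z)(z)\ge c\,w_j(1+|z|/h_j)^{-2}.\tag{14}$$

*Step 4: a perturbation at all scales.* Fix an integer $m>\rho+1$. Choose $k\in C_c^\infty(1,2)$ with $\int k=1$ and $\int y^lk(y)\,dy=0$ for $1\le l<m$. Put $\psi(y)=k(-y)-k(y)$, so that $\mathcal F\psi(t)=O(|t|^m)$ at zero.

Lemma A.1 applies to $\psi_{h_j}$ with $\beta_i=C2^{-m|i-j|}$. For $i\le j$ we have $(1+|z|/h_i)^{-2}\le4^{j-i}(1+|z|/h_j)^{-2}$. Summing over $i$ therefore gives
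$$|(\psi_{h_j}\star f_Z)(z)|\le Ch_j^{\rho-1}(1+|z|/h_j)^{-2}.$$

Let $\Delta=\sum_{j\le J}\alpha_j\psi_{h_j}$, where $\alpha_j=h_j^{1-2\rho}w_j/S'$. Then $\int_{-\infty}^0\Delta=1$, and $\Delta$ vanishes on $[-h_J,h_J]$. Its positive and negative parts $\Delta_\pm$ each have mass $M=\|k\|_1$. By (14) and (9), omitting terms with $w_j=0$,
$$\int\frac{(\Delta\star f_Z)^2}{f_*}\le C\Big\|\sum_j\alpha_jh_j^{\rho-1/2}w_j^{-1/2}e_j\Big\|_2^2\le C\sum_j\frac{\alpha_j^2h_j^{2\rho-1}}{w_j}=\frac C{S'} .$$

Take $\epsilon=\min\{\omega(h_J)/M,\sqrt{S_J/n}\}$. Let $\mu_3$ be the measure on $[0,\infty)$ with distribution function $(\omega-\epsilon M)_+$. Then $\epsilon\Delta_\pm+\mu_3$ are probability measures in $\mathcal C_0(\omega)$. By convexity, so are
$$F^\pm=\tfrac13(\mu_1+\mu_2+\mu_3+\epsilon\Delta_\pm).$$
Their distribution functions differ at $0$ by $\epsilon/3$, and $D\le C\epsilon^2/S'\le C/n$. Now (10) gives (12). $\square$

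**Corollary 2:** *Proof.* If $\rho\ge1$, (2) gives $A\asymp1$. If $\rho<1$, then for $u\le1$ we have $a(u)\asymp u^{\rho-1}$ and $A(u)\asymp1+\int_u^1r^{s+\rho-2}\,dr$. In all cases, $h_i^{1-2\rho}A(h_i)\asymp2^{i\nu}(1+i)^\ell$. Hence $S_j$ has order $2^{j\nu}(1+j)^\ell$, $(1+j)^{1+\ell}$ or $1$, according as $\nu$ is positive, zero or negative. Minimizing $2^{-2js}+S_j/n$ over $j$ gives the result. $\square$

### A.3 Proofs for Section 3.3

**Lemma A.3.** *Suppose Assumptions 1–3 hold and $\mu_2$ satisfies (13). Let $m\ge1$ be an integer with $m>\rho-1/2$. Let $k\in C_c^\infty$ satisfy $\int k=1$ and $\int y^lk(y)\,dy=0$ for $1\le l<m$. If $\rho\le1$, assume also that $k$ is supported in $(0,\infty)$. Then*
$$\int\frac{(k_{h_j}\star f_Z-f_Z)^2}{f_Z+\mu_2\star f_Z}\le\frac C{v_j^2}.$$

*Proof.* Let $U=\mathbb R$ if Assumption 3(i) or 3(ii) holds, and let $U=(0,\infty)$ otherwise. In the latter case $\rho\le1$ and $Z\ge0$, so the numerator vanishes almost everywhere outside $U$.

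On $U$, Assumption 3 and (13) show that the denominator $f$ satisfies, for every $i\ge0$,
$$f(z)\ge c\,a(|z|)(1+|z|)^{-2}\ge c\,a(h_i)(1+|z|/h_i)^{-2}.$$
The second inequality uses $a(|z|)\ge\frac12a(h_i)(1+|z|/h_i)^{-1}$ when $|z|\le1$, and $h_ia(h_i)\le1$ when $|z|>1$.

Lemma A.1 applies to $k_{h_j}-\delta_0$ with $\beta_i=C2^{-m(j-i)_+}$. It gives $(\int_Ug_i^2/f)^{1/2}\le C\beta_i/v_i$. The terms with $i\ge j$ sum to at most $C/v_j$, by Lemma A.2(c).

For $i<j$ we have $v_j/v_i\le C2^{\gamma(j-i)}$. Here we may take $\gamma=\rho-1/2$ if $\rho>1$, because $Q_Z(u)\asymp u$. If $\rho\le1$, we may take $\gamma=\rho-\kappa/2$, by Lemma A.2(a). In both cases $\gamma<m$, so these terms also sum to at most $C/v_j$. Minkowski's inequality completes the proof. $\square$

**Theorem 3:** *Proof.* On $\mathcal J_0(\omega)$ we have $0\le E\hat p_j-p_0\le\omega(h_j)$. Lemma 1(b) gives $\operatorname{Var}\hat p_j\le Cv_j^2/n$. This proves the upper bound.

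For the lower bound, take $k$ and $\mu_2$ from the proof of Theorem 2. Put $\Delta=k_{h_j}-\delta_0$, and let $M$ be the common mass of $\Delta_\pm$. Let $\epsilon=\min\{\omega(h_j)/M,\ v_j/\sqrt n\}$, and define $\mu_3$ as before. The distributions
$$\tfrac13(\delta_0+\mu_2+\mu_3+\epsilon\Delta_\pm)$$
lie in $\mathcal J_0(\omega)$, and their jumps differ by $\epsilon/3$. Lemma A.3 gives $D\le C/n$. By (10), the minimax risk is at least $c\min\{\omega(h_j)^2,v_j^2/n\}$ for every $j$.

Let $j^*$ be the least index with $\omega(h_{j^*})<v_{j^*}/\sqrt n$. At $j=(j^*-1)\vee0$, the bound is at least $cv_{j^*}^2/n\ge c\mathcal R_n^\circ(\omega)^2$. The explicit rates follow from (2), Lemma A.2(a) and $a\ge c$. $\square$

**Theorem 4:** *Proof.* **(a)** Put $\gamma=\rho-1/2\ge2$. The density of $X$ is bounded by $\|\Phi_Z\|_1$, and $\tau_j\asymp v_j/\sqrt n$. Let
$$q_j=P(0<|Y|\le h_j),\qquad\theta_j=E\hat\theta_j=\tau_j^{-1}EV(Y/h_j),\qquad\zeta_j=\hat\theta_j-\theta_j .$$
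Then $0\le\theta_j\le q_j/\tau_j$. Since $V(2y)\le4V(y)$ and $\tau_{j+1}=2^\gamma\tau_j\ge4\tau_j$, the sequence $\theta_j$ is nonincreasing. This is where $\rho\ge5/2$ is needed.

Let $J$ be the least $j\le N$ with $q_j\le\tau_j$, and put $J=N$ if there is none. Then
$$q_J+\tau_J\le C\tau_J\le C\inf_j(q_j+\tau_j)\le C\mathcal R_n^\circ(\omega).$$
It therefore suffices to bound the MSE by $C\tau_J^2$.

*Block sums.* Let $\mathcal I\subset\{0,\dots,N\}$ have $l$ elements, and put $G=\sum_{i\in\mathcal I}\tau_i^{-1}T[V(\cdot/h_i)]$. By (6), $|\mathcal FG|\le C\sqrt n\sum_{i\in\mathcal I}e_{-i}$. Hence (9) gives $P_XG^2\le Cnl$. Also $\|G\|_\infty\le C\sqrt n\,2^{N/2}\le Cn$. By Bernstein's inequality,
$$P\Big(\Big|\sum_{i\in\mathcal I}\zeta_i\Big|\ge l\lambda\Big)\le2e^{-cl\lambda}\qquad(\lambda\ge1).\tag{15}$$

*Stochastic error.* Suppose $\tilde\jmath=J+l$ with $l\ge1$. Then $J<N$, so $\theta_i\le1$ for all $i\ge J$. The definition of $\tilde\jmath$ forces $\sum_{J\le i<J+l}\zeta_i\ge l(\Lambda-1)$. By (15),
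$$P(\tilde\jmath=J+l)\le2e^{-cl(\Lambda-1)}.$$
Write $\bar p_j=E\hat p_j$. Lemma 1(b) and Rosenthal's inequality give $\|\hat p_j-\bar p_j\|_4\le C\tau_j$ for $j\le N$. For large $\Lambda$, the Cauchy–Schwarz inequality yields
$$E(\hat p_{\tilde\jmath}-\bar p_{\tilde\jmath})^2\le C\sum_{j\le J}\tau_j^2+C\tau_J^2\sum_{l\ge1}4^{\gamma l}e^{-cl(\Lambda-1)/2}\le C\tau_J^2 .$$

*Bias.* If $\tilde\jmath\ge J$, then $0\le\bar p_{\tilde\jmath}-p_0\le q_J$. Suppose instead that $\tilde\jmath=J-l$ with $l\ge1$. The definition of $\tilde\jmath$ gives
$$\frac1l\sum_{i=J-l}^{J-1}\theta_i\le\Lambda+\zeta^*,\qquad\zeta^*:=\max_{1\le l'\le J}\frac1{l'}\Big|\sum_{i=J-l'}^{J-1}\zeta_i\Big| .$$
By (15) and a union bound, $E(\zeta^*)^2\le C$.

Now $W(y)-W(2y)\le16V(y)$, because the left side vanishes for $|y|\le1/4$. Since $\tau_i$ increases and $\theta_i$ decreases, Chebyshev's sum inequality gives
$$0\le\bar p_{\tilde\jmath}-\bar p_J\le16\sum_{i=J-l}^{J-1}\tau_i\theta_i\le16\Big(\sum_{i=J-l}^{J-1}\tau_i\Big)\frac1l\sum_{i=J-l}^{J-1}\theta_i\le C\tau_J(\Lambda+\zeta^*).$$
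Hence $E(\bar p_{\tilde\jmath}-p_0)^2\le C\tau_J^2$, which proves (a).

**(b)** By Lemma A.2(a), $h_j^{-\rho}\le Cv_j^2$. Thus only $O(\log n)$ indices have $\bar\tau_j\le1$, and each of them satisfies $h_j^{-\rho}(\log n)/n\le C\bar\tau_j$. For large $\Lambda$, Bernstein's inequality shows that $|\hat p_j-E\hat p_j|\le\Lambda\bar\tau_j$ for all these indices, outside an event of probability at most $C/n$.

Outside that event, $0\le\check p_0-p_0\le\omega(h_j)+2\Lambda\bar\tau_j$ for every $j$; the upper bound is trivial when $\bar\tau_j>1$. The exceptional event contributes at most $C/n\le C\mathcal R^\circ_{n/\log n}(\omega)^2$ to the MSE.

**(c)** Because $\rho<5/2$, the function $k$ in Lemma A.3 can be a probability density. If $\rho\le1$, take $m=1$ and a smooth density supported in $(1,2)$. If $\rho>1$, take $m=2$ and a smooth even density supported in $\{1<|y|<2\}$.

Construct $\mu_2$ from the modulus $\omega_s\wedge\omega_{s'}$. For a small constant $c_1>0$, let $j$ be the least index with $\omega_s(h_j)\le c_1\bar\tau_j$. Put
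$$\epsilon=\tfrac12\omega_s(h_j),\qquad F_0=\tfrac12(\delta_0+\mu_2),\qquad F_1=F_0+\epsilon(k_{h_j}-\delta_0).$$
Then $F_0\in\mathcal J_0(\omega_{s'})$ and $F_1\in\mathcal J_0(\omega_s)$, and their jumps differ by $\epsilon$. Lemma A.3 gives $nD\le Cc_1^2\log n$. Choose $c_1$ so that $e^{nD/2}\le n^{\eta/4}$.

For large $n$ we have $j\ge1$. The minimality of $j$ then gives $\epsilon\ge c\bar\tau_j$, and so $\epsilon\ge c\mathcal R^\circ_{n/\log n}(\omega_s)$. By (10), for large $n$,
$$\operatorname{MSE}_1^{1/2}\ge\epsilon-n^{-\eta/4}\mathcal R_n^\circ(\omega_s)\ge\epsilon/2 .$$

For the last inequality in (c), note that for all $i,l\ge0$,
$$\mathcal R_n^\circ(\omega_s)\le\omega_s(h_{i+l})+v_{i+l}/\sqrt n\le C2^{-ls}\omega_s(h_i)+2^{l\rho}(\log n)^{-1/2}\bar\tau_i .$$
Take $2^{l(s+\rho)}\asymp\sqrt{\log n}$ and minimize over $i$. $\square$

### A.4 Proofs for Section 3.4

**Theorem 5:** *Proof.* *Upper bound.* Let $h=2(4\tau/\log n)^{1/\rho}$, with $n$ so large that $h\le1$. Then $1/|\Phi_Z|\le Cn^{1/4}$ on $[-2/h,2/h]$. Put $\Psi^\circ=\mathbf 1_{(-\infty,0]}\star\chi$. We estimate $F_Y(0)$ and $p_0$ by $P_nK$, with
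$$K=\mathbf 1_{(-\infty,0]}\star T\chi+T[\Psi^\circ(\cdot/h)-\Psi^\circ]\qquad\text{and}\qquad K=T[\chi(\cdot/h)]/\chi(0),$$
respectively. Here $T$ acts only on functions whose Fourier transforms are uniformly bounded and supported in $[-2/h,2/h]$. Also $T\chi\in L^1$, as in Lemma 1(a). Thus $\|K\|_\infty\le Cn^{1/4}/h$, and the variances are $O(n^{-1/2}h^{-2})$. Both biases are at most
$$CE\big[(1+|Y|/h)^{-s-1}\mathbf 1\{Y\ne0\}\big]\le Ch^s .$$

*Lower bound.* Fix an integer $m\ge s$. By linear independence, the integrals $\int t^lg(t)\,dt$ for $-1\le l\le m$ can be prescribed arbitrarily for $g\in C_c^\infty(1,2)$.

For $F_Y(0)$, let $\Delta(y)=\int\sin(ty)g(t)\,dt$, with $\int g(t)t^{-1}dt=1$ and the other integrals zero. Then $\int_0^\infty\Delta=1$. For $p_0$, let $\Delta=\delta_0-k$, where $k(y)=\chi(y)-\int\cos(ty)g(t)\,dt$ and $g$ is chosen so that $k(y)=O(|y|^m)$ at zero. In both cases $\mathcal F\Delta=0$ on $[-1,1]$, and $|\Delta|(\{0<|y|\le u\})\le Cu^s$ for all $u$.

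Let $\Delta_h$ be the image of $\Delta$ under $y\mapsto hy$, and let $\epsilon=ch^s$. Complete each of $\epsilon(\Delta_h)_\pm$ to a probability measure by adding the same atom at $L^{-1/s}$. For small $c$, both measures lie in the relevant class, and their targets differ by $\epsilon$.

Use Fourier inversion on $|z|\le n^{1/\eta}$ and Markov's inequality elsewhere to obtain
$$\|\Delta_h\star F_Z\|_1\le Cn^{1/\eta}e^{-\tau h^{-\rho}/2}+C/n .$$
With $h=(C'\log n)^{-1/\rho}$ and $C'$ large, the total variation distance between the two sample distributions is $O(\epsilon)=o(1)$. Le Cam's two-point inequality then bounds the minimax risk below by $c\epsilon^2$. $\square$
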